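# Limits on the Trade-Off Between Steady-State and Tracking Performance of Online Stochastic Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small step-size gives an online learner a small steady-state error and a large tracking error. In the tracking bound of Vlaski, Rizk and Sayed, lowering the steady-state error by a factor $e^{\lambda}$ from its balanced value costs a factor of order $e^{\lambda}$ under zero-mean drift and $e^{2\lambda}$ under general drift. We determine how far any learner can improve this exchange. We consider smooth, strongly convex risks, impose only second-moment bounds on the size of the noise and drift, and take the worst environment at each large time. For large $\lambda$ and sufficiently slow drift, the smallest possible factors are asymptotic to $2\sqrt{\lambda}$ for martingale drift and $(6\lambda)^{2/3}$ for general drift. We also obtain sharp asymptotics in the opposite regime, where $\lambda$ is large relative to the time scale of the drift. The lower bounds allow unlimited memory. They are attained with one gradient per iteration by two stochastic gradient recursions and a sequential test, tuned to the problem parameters.

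**Index Terms.** Online learning, tracking performance, steady-state performance, minimax lower bounds.

## I. Problem Formulation

An online learner receives at time $i$ a random loss $Q_i(w)=Q(w;x_i)$ on $\mathbb R^M$ and forms an estimate $w_i$ of the minimizer $w_i^o$ of its risk $J_i$. The minimizer moves according to

$$w_i^o=w_{i-1}^o+q_i,\qquad \mathbb E\|q_i\|^2\le\xi^2. \tag{1}$$

Vlaski, Rizk and Sayed [1] study recursions $w_i=\mathcal T(w_{i-1};x_i)$ that are *mean-square contractive*. When the contraction is around the minimizer, this means that for some $\Gamma<1$,

$$\mathbb E\|w_i-w_i^o\|^2\le\Gamma\,\mathbb E\|w_{i-1}-w_i^o\|^2+\Delta. \tag{2}$$

Their Theorem 1 states that, up to an exponentially decaying transient,

$$\mathbb E\|w_i-w_i^o\|^2\le\begin{cases}\dfrac{\Delta+\xi^2}{1-\Gamma},&\text{zero-mean drift }(p=1),\\[2mm] \dfrac{\Delta}{1-\sqrt\Gamma}+\dfrac{\xi^2}{(1-\sqrt\Gamma)^2},&\text{general drift }(p=2).\end{cases} \tag{3}$$

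We use the index $p$ to treat the two cases together.

Relation (3) ties tracking performance to the steady-state mean-square deviation (MSD) $V=\Delta/(1-\Gamma)$. For the stochastic gradient algorithm, in normalized units, its right-hand side is of order $V+\xi^2/V^p$. The two terms balance at $R=\xi^{2/(p+1)}$. A designer who requires $V=Re^{-\lambda}$ therefore obtains a tracking guarantee of order $Re^{p\lambda}$.

We ask for the smallest tracking error compatible with this requirement. No other choice of contractive mapping improves the order of (3), as we show in Section III-A. Among all learners, however, the penalty is only polynomial in $\lambda$, and Theorem 1 identifies it.

### A. Related Works

The conflict between misadjustment and lag goes back to the analysis of the LMS filter [2]. Tracking bounds for stochastic gradient methods appear in [1], [3]. Lower bounds appear in [4] for exact gradients and in [5] for cumulative error under Gaussian noise. These lower bounds place no separate requirement on steady-state performance. Combining a fast and a slow filter is an established way to soften the conflict [6]. The window selection rule of [7] adapts to unknown drift under a uniform convergence assumption, with high-probability guarantees up to constant and logarithmic factors.

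The closest mathematical precedent is pointwise adaptive estimation. Lepski [8] discovered its logarithmic cost, Brown and Low [9] explained it through a constrained risk inequality, and sharp constants for deterministic smoothness classes in Gaussian noise were found in [10], [11]. Our Lemma 1 uses the change of measure behind these results, and our Gaussian lower bound for $p=2$ is a one-sided version of their argument. Rare outliers are a standard device in lower bounds for mean estimation [12]. Our test combines cumulative sums [13], non-anticipating estimates [14], exponential supermartingales [15], and a bounded influence function in the manner of Catoni [16], based on an inequality of Delyon [17].

To our knowledge, the law for martingale drift and the laws in Theorem 1(b) are new. So is the attainment of the Gaussian constants for general risks when both the noise and the drift have only second moments.

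## II. Tracking Analysis

### A. Non-stationary environments

Let $\mathcal F_i$ contain everything that has happened through time $i$. Let $\mathcal G_i$ contain $\mathcal F_{i-1}$, the increment $q_i$, and the law from which $Q_i$ is drawn, so that $J_i(w)=\mathbb E[Q_i(w)\mid\mathcal G_i]$. The initial minimizer lies in a fixed bounded set containing the origin.

**Assumption 1 (Drift).** Relation (1) holds. When $p=1$, we also require $\mathbb E[q_i\mid\mathcal F_{i-1}]=0$.

The martingale condition removes the cross term in the derivation of the first line of (3). It covers zero-mean increments that are independent of the past.

**Assumption 2 (Risks and gradient noise).** We have $\nu I\le\nabla^2J_i\le\delta I$ with $\nu>0$. The noise $s_i(w)=\nabla Q_i(w)-\nabla J_i(w)$ has mean zero given $\mathcal G_i$. For every $w$ and every unit vector $e$,

$$\mathbb E[\|s_i(w)\|^2\mid\mathcal G_i]\le\beta^2\|w-w_i^o\|^2+\sigma_s^2,$$

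$$\mathbb E[(e^{\mathsf T}s_i(w))^2\mid\mathcal G_i]\le\beta^2\|w-w_i^o\|^2+\sigma^2,$$

where $0<\sigma\le\sigma_s$.

For $\sigma=\sigma_s$ the last condition is redundant, and we recover the single-agent setting of [1]. Write $\mathcal E_p$ for the set of environments satisfying both assumptions, and $\mathcal E_0$ for those in which $q_i\equiv0$. In $\mathcal E_0$ the minimizer is fixed, although the law of the noise may vary.

**Definition 1 (Tracking frontier).** A learner is any rule, possibly randomized, that maps $Q_1,\dots,Q_i$ to $w_i$. For a class $\mathcal E$, let

$$\mathrm{MSD}(\mathcal E)=\limsup_{i\to\infty}\ \sup_{\mathcal E}\ \mathbb E\|w_i-w_i^o\|^2.$$

The frontier $F_p$ is the infimum of $\mathrm{MSD}(\mathcal E_p)$ over all learners with $\mathrm{MSD}(\mathcal E_0)\le V$.

Like (3), this criterion is uniform over environments at each large time. It is not a time average.

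We measure $w$ in units of $\sigma/\nu$ and gradients in units of $\sigma$, so that $\nu=\sigma=1$. Set

$$R=\xi^{2/(p+1)},\qquad V=Re^{-\lambda},\qquad z=\xi^2\lambda^p,\qquad \zeta=1+\beta^2.$$

**Theorem 1 (Steady-state versus tracking performance).** *Under Assumptions 1 and 2, fix $M\ge1$, $\delta$, $\beta$ and $\sigma_s$. Let $\lambda\to\infty$, with $\xi\in(0,1]$ allowed to depend on $\lambda$.*

*(a) If $z\to0$, then $F_1\sim2R\sqrt\lambda$ and $F_2\sim R(6\lambda)^{2/3}$.*

*(b) If $z\to\infty$, then $F_p\sim\xi^2\left(\zeta\lambda/\log z\right)^p$.*

*(c) If $z$ is bounded away from zero and infinity, so is $F_p$.*

In the original units, part (a) reads

$$F_1\sim\frac{2\xi\sigma}{\nu}\sqrt{\log\frac RV},\qquad F_2\sim\left(\frac{6\xi\sigma^2}{\nu^2}\log\frac RV\right)^{2/3}, \tag{4}$$

where $R^{p+1}=\xi^2(\sigma/\nu)^{2p}$. The leading terms depend on the largest directional noise variance. They do not depend on the total variance, the dimension, or the smoothness constant.

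Part (b) includes the limit $V\to0$ for a fixed drift. For example, $F_1$ then grows like $\zeta\xi^2\log(1/V)/\log\log(1/V)$. We do not determine the constant in part (c), and the learner attaining (a) and (b) is tuned to $p$, $\xi$, $V$ and the constants in Assumption 2.

The proof occupies the rest of this section. We write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

### B. Lower bounds

Consider a random path $a_0=0,a_1,\dots,a_T$ whose increments satisfy Assumption 1. Given the path, let $P_a$ be the law of $T$ independent admissible losses, the $j$-th of which has minimizer $a_j$ and a law depending only on $a_j$. Let $P_a^0$ be the law of $T$ independent admissible losses with minimizer zero, and put $\Lambda=\log(dP_a/dP_a^0)$. We may discard a path by setting $\Lambda=\infty$.

**Lemma 1 (Undetectable drift).** *With the losses drawn from $P_a$,*

$$\sqrt{F_p}\ge\big\|a_T\mathbf 1\{\Lambda\le\lambda\}\big\|_2-\sqrt R.$$

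*Proof.* Precede both laws by $i-T$ samples from one environment with minimizer zero. For each path, the second law then defines an environment in $\mathcal E_0$. A learner with $\mathrm{MSD}(\mathcal E_0)\le V$ therefore satisfies

$$\mathbb E_{P_a}\big[\|w_i\|^2\mathbf 1\{\Lambda\le\lambda\}\big]\le e^\lambda\,\mathbb E_{P_a^0}\|w_i\|^2\le R+o(1)$$

as $i\to\infty$, uniformly in $a$. Average over the path and apply Minkowski's inequality to $(w_i-a_T)\mathbf 1\{\Lambda\le\lambda\}$. ∎

*Lower bound in (a).* Fix a unit vector $e$ and consider paths along $e$. Take

$$Q_j(w)=\tfrac12\|w-x_j\|^2,\qquad x_j=w_j^o+Z_je,$$

with independent standard Gaussian $Z_j$. Put $\Sigma=\sum_j\|a_j\|^2$. Given the path, $\Lambda$ has mean $\Sigma/2$ and variance $\Sigma$. For fixed $\epsilon\in(0,1)$, Chebyshev's inequality gives

$$\Sigma\le2(1-\epsilon)\lambda\quad\Longrightarrow\quad\mathbb P(\Lambda>\lambda\mid a)\le\frac{2}{\epsilon^2\lambda}. \tag{5}$$

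Let $T$ be the largest integer with $\Sigma_T:=\xi^2\sum_{r=1}^Tr^p\le2(1-\epsilon)\lambda$.

For $p=2$, use the ramp $a_j=j\xi e$.

For $p=1$, draw $N\in\{1,\dots,T\}$ with $\mathbb P(N=r)=r\xi^2/\Sigma_T$. Let the path remain at zero, except that its last $N$ entries all equal $\pm\sqrt{\Sigma_T/N}\,e$, with a single fair sign. Each increment has conditional mean zero and second moment $\xi^2$.

In both cases $\Sigma=\Sigma_T$ on every path, and $\mathbb E\|a_T\|^2=\xi^2T^p$. Lemma 1, followed by $\epsilon\to0$, yields

$$F_p\ge(1-o(1))\,R\,\big(2(p+1)\lambda\big)^{p/(p+1)}. \tag{6}$$

This bound holds regardless of the behavior of $z$.

*Lower bound in (b).* Take $Q_j(w)=\frac{\zeta}{2}\chi_j\|w-x_j\|^2$, where the $\chi_j$ are independent Bernoulli variables with mean $1/\zeta$. Discard paths with $\max_j\|a_j\|^2>z$. Under $P_a$, let $x_j=a_j$. Under $P_a^0$, let $x_j$ equal each of $\pm a_j$ with probability $1/(2\zeta z)$, and zero otherwise. Both laws are admissible, since

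$$\mathbb E\|s_j(w)\|^2=\beta^2\|w-w_j^o\|^2+\zeta\,\mathbb E\|x_j-w_j^o\|^2\le\beta^2\|w-w_j^o\|^2+1.$$

A loss with $\chi_j=0$ reveals nothing, so $\Lambda\le\log(2\zeta z)\sum_j\chi_j$ on the retained paths. Choose $T=\lfloor(1-\epsilon)\zeta\lambda/\log z\rfloor$, which tends to infinity. By the law of large numbers, this bound on $\Lambda$ is at most $\lambda$ with probability tending to one.

Note that $\xi^2T^p=o(z)$. For $p=2$, the ramp is therefore retained. For $p=1$, use the simple random walk with steps $\pm\xi e$. By Kolmogorov's inequality it is discarded with probability at most $\xi^2T/z\to0$. Since $\mathbb E\|a_T\|^4\le3(\xi^2T)^2$, the discarded paths contribute $o(\xi^2T)$ to $\mathbb E\|a_T\|^2$. In both cases, Lemma 1 gives $F_p\ge(1-o(1))\xi^2T^p$, and we let $\epsilon\to0$. ∎

**Remark 1 (Independent increments).** Suppose that for $p=1$ only independent zero-mean increments are allowed. The lower bound in (b) is unaffected. The lower bound in (a) persists with a positive constant that tends to 2 as $M$ grows.

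To see this, use $\mathcal N(0,\xi^2I/M)$ increments, and direct the noise at time $j$ along $a_j$ under both laws. Then (5) still holds, and $\Sigma$ has mean $\Sigma_T$ and standard deviation at most $\sqrt{2/M}\,\Sigma_T$. Choose the largest $T$ with $\Sigma_T\le2(1-2\epsilon)\lambda$. The hypothesis of (5) fails with probability at most $2/(M\epsilon^2)$. By Cauchy–Schwarz, this removes at most a fraction $\sqrt{6/(M\epsilon^2)}$ of $\mathbb E\|a_T\|^2$. Taking $\epsilon=M^{-1/4}$ gives the constant $2-O(M^{-1/4})$. For arbitrary $M$, choosing $\Sigma_T\le\lambda/12$ and using Markov's inequality for $\{\Sigma>\lambda\}$ retains at least half of $\mathbb E\|a_T\|^2$.

### C. A learner with two step-sizes

Fix $\epsilon\in(0,1/4)$. From now on, $C$ denotes constants that depend only on $\epsilon,\delta,\beta,\sigma_s$. We take $\lambda$ large, and then take the time index large. Define

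$$L=\delta^2+\beta^2,\qquad h=\lambda+2\log\lambda,\qquad n=\lceil h\rceil,$$

$$T=\begin{cases}\big\lceil(2(p+1)h/\xi^2)^{1/(p+1)}\big\rceil&\text{in case (a)},\\ \big\lceil(1-\epsilon)^{-5}\zeta h/\log z\big\rceil&\text{in case (b)},\end{cases}$$

$$\mu_f=R/L,\qquad\mu_s=e^{-h}T^{-3},\qquad G=\xi^2T^p.$$

In both cases $TR\to\infty$ and $G/R=(TR)^p\to\infty$. We will show that the tracking error is at most $(1+O(\epsilon)+o(1))G$.

The learner keeps a fast iterate $w_j^f$ and a slow iterate $w_j^s$, both starting at zero. It proceeds as follows.

1. With probability $\epsilon$, decided by an independent coin, it takes a *fast step*. It sets $w_j^f=w_{j-1}^f-\mu_f\nabla Q_j(w_{j-1}^f)$, leaves $w^s$ unchanged, and records the score $\ell_j=0$.
2. Otherwise it takes a *slow step*. It computes $g_j=\nabla Q_j(w_{j-1}^s)$, sets $w_j^s=w_{j-1}^s-\mu_sg_j$, leaves $w^f$ unchanged, and records the score $\ell_j$ defined below.
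3. At every multiple $t$ of $T$, it launches a test with $S_t=0$ and
$$S_j=\max\{S_{j-1}+\ell_j,\,-\log T\},\qquad t<j\le t+2T.$$
The test raises an alarm at time $j$ if $S_j\ge h$. At most two tests run at once.
4. It outputs $w_i=w_{i-1}^f$ if an alarm occurred during the preceding $(n+2)T$ steps, and $w_i=w_{i-1}^s$ otherwise.

In case (a), the score measures how well the gradient agrees with the gap $d_j=w_{j-1}^s-w_{j-1}^f$:

$$\ell_j=\psi(b_j^{\mathsf T}g_j)-\tfrac13\|b_j\|^2,\qquad b_j=\frac{d_j}{1+L\|d_j\|^2},$$

$$\psi(y)=\min\left\{\tfrac32,\ \log\left(1+y+\tfrac{y^2}3\right)\right\}.$$

In case (b), it counts large gradients:

$$\ell_j=\alpha\mathbf 1\{\|g_j\|\ge\tau\}-1,\qquad\tau^2=z^{1-\epsilon},\qquad\alpha=\log\frac{\tau^2}{\sigma_s^2+L}.$$

Introduce the $\mathcal G_j$-measurable errors

$$\theta_j=w_{j-1}^s-w_j^o,\quad\phi_j=w_{j-1}^f-w_j^o,\qquad Y_j=\|\theta_j\|^2,\quad\Phi_j=\|\phi_j\|^2.$$

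Suppressing the time index and conditioning on $\mathcal G_j$, Assumption 2 gives, with $\bar g=\mathbb Eg$,

$$\begin{gathered}\theta^{\mathsf T}\bar g\ge Y,\qquad\|\bar g\|\le\delta\|\theta\|,\\ \mathbb E\|g\|^2\le\sigma_s^2+LY,\qquad\mathbb E(b^{\mathsf T}g)^2\le\|b\|^2(1+LY).\end{gathered} \tag{7}$$

A gradient step of size $\mu\le1/L$ thus satisfies (2), conditionally, with $\Gamma=1-\mu$ and $\Delta=\mu^2\sigma_s^2$. Accounting for the coin and applying (3), we obtain for all large $j$, uniformly over environments,

$$\mathbb E\Phi_j\le CR,\qquad\mathbb EY_j\le C\mu_s^{-2}\ \text{ in }\mathcal E_p,\qquad\mathbb EY_j\le C\mu_s\ \text{ in }\mathcal E_0. \tag{8}$$

**Lemma 2 (Scores).**

*(i) In both cases, $\|\theta_j\|\le1/T$ implies $\mathbb E[e^{\ell_j}\mid\mathcal G_j]\le e^{1/T}$.*

*(ii) In case (a), $|\ell_j|\le2$ and*

$$(1+LY_j)\,\mathbb E[\ell_j\mid\mathcal G_j]\ge\tfrac12(1-\epsilon)^2Y_j-C\Phi_j.$$

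*(iii) In case (b), $\|\theta_j\|\ge\tau/\epsilon$ implies*

$$\mathbb E[\ell_j\mid\mathcal G_j]\ge(1-o(1))\frac{h}{(1-\epsilon)T}.$$

*Proof.* Condition on $\mathcal G_j$ and on a slow step. Averaging over the coin preserves (i) and multiplies the mean score by $1-\epsilon$.

For (i) in case (a), use $\|b\|\le1/(2\sqrt L)$ and (7):

$$\mathbb Ee^\ell\le e^{-\|b\|^2/3}\Big(1+b^{\mathsf T}\bar g+\tfrac13\|b\|^2(1+LY)\Big)\le e^{\|\theta\|/2+Y/12}\le e^{1/T}.$$

In case (b), Markov's inequality gives $\mathbb P(\|g\|\ge\tau)\le e^{-\alpha}$, so $\mathbb Ee^\ell\le2/e$.

For (ii), the bound $|\ell|\le2$ follows from $1+y+y^2/3\ge1/4$ and $\|b\|^2\le1/4$. The function $\log(1+y+y^2/3)-y+y^2/6$ vanishes at zero and has derivative $y^3/(9+9y+3y^2)$, so it is nonnegative. Since $y-y^2/6\le3/2$, we have $\psi(y)\ge y-y^2/6$. With $b'=(1+LY)b$, relation (7) then gives

$$(1+LY)\,\mathbb E\ell\ge b'^{\mathsf T}\bar g-\tfrac12\|b'\|^2. \tag{9}$$

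Recall that $d=\theta-\phi$. Suppose first that $\|\phi\|\le\eta\|\theta\|$ for a small $\eta$. Then $b'$ equals $d$ times a factor between $(1+\eta)^{-2}$ and $(1-\eta)^{-2}$, so $\|b'-\theta\|=O(\eta)\|\theta\|$. By (7), the right-hand side of (9) is at least $(1-\epsilon)Y/2$ once $\eta$ is small enough in terms of $\epsilon$ and $\delta$.

Otherwise $Y\le\Phi/\eta^2$, and it suffices to bound the left-hand side of (9) below by $-C\Phi$. If $LY\le1$, this follows from (9) and $\|b'\|\le2\|d\|\le C\|\phi\|$. If $LY>1$, it follows from $(1+LY)\ell\ge-4LY$.

For (iii), the variable $X=\theta^{\mathsf T}g/Y$ has mean at least one and variance at most $\beta^2+o(1)$. The event $X\ge\epsilon$ implies $\|g\|\ge\tau$. By Cantelli's inequality, its probability is at least $(1-o(1))(1-\epsilon)^2/\zeta$. Since $\alpha\sim(1-\epsilon)\log z$, the mean score after averaging over the coin is at least $(1-o(1))(1-\epsilon)^4\log z/\zeta$. The definition of $T$ completes the proof. ∎

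### D. Steady-state performance

Bounding the probability of a false alarm is not enough, because the fast iterate may be especially inaccurate when one occurs. The next proof handles this by using the fact that the fast iterate and the tests never move in the same step.

**Lemma 3 (False alarms).** *The learner satisfies $\mathrm{MSD}(\mathcal E_0)\le V$ for large $\lambda$.*

*Proof.* In $\mathcal E_0$, both $\Phi_j$ and $Y_j$ are $\mathcal F_{j-1}$-measurable. Put $\gamma=\epsilon\mu_f$ and $v=2\mu_f\sigma_s^2$. Then

$$\mathbb E[\Phi_{j+1}\mid\mathcal F_{j-1}]\le(1-\gamma)\Phi_j+\gamma v,$$

and $\mathbb E\Phi_j\le v$ for large $j$.

Let $B_j\ge0$ be $\mathcal F_{j-1}$-measurable and unchanged by fast steps. Suppose that $\mathbb E[B_{j+1}\mid\mathcal F_{j-1}]\le\rho B_j+c$, with $\rho\ge\gamma$ and $c\ge0$. Since $(\Phi_{j+1}-\Phi_j)(B_{j+1}-B_j)=0$, for large $j$ we have

$$\mathbb E\Phi_{j+1}B_{j+1}\le(\rho-\gamma)\,\mathbb E\Phi_jB_j+\gamma v\,\mathbb EB_j+cv. \tag{10}$$

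In particular, the pair of bounds $\mathbb EB_j\le\bar B_j$ and $\mathbb E\Phi_jB_j\le v\bar B_j$ propagates with $\bar B_{j+1}=\rho\bar B_j+c$.

First take $B_j=Y_j$, with $\rho=1-(1-\epsilon)\mu_s$ and $c=(1-\epsilon)\mu_s^2\sigma_s^2$. Iterating (10) gives $\mathbb E\Phi_jY_j\le Cv\mu_s$ for large $j$. Freezing $B$ after time $j$, so that $\rho=1$ and $c=0$, extends this to $\mathbb E\Phi_iY_j\le Cv\mu_s$ for $i\ge j$.

Let $\mathcal B$ be the event that $\|\theta_j\|>1/T$ for some $j$ among the $(n+4)T$ times before $i$. A union bound gives

$$\mathbb E\Phi_i\mathbf 1_{\mathcal B}\le(n+4)T^3\,Cv\mu_s\le Cnve^{-h}.$$

Next consider a test launched at time $t$, and take $B_{j+1}=e^{S_j}$. Freeze this process after the test alarms or expires, or just before a step with $\|\theta_j\|>1/T$. By Lemma 2(i), we may use $\rho=e^{1/T}$ and $c=1/T$ for $2T$ steps, and $\rho=1$, $c=0$ afterwards. Starting from $B_{t+1}=1$, we obtain $\mathbb E\Phi_iB_i\le3e^2v$.

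At most $n+4$ tests can affect the output at time $i$. Outside $\mathcal B$, an alarm from any of them before time $i$ forces the corresponding $B_i\ge e^h$. Together with (8), this gives

$$\mathbb E\|w_i-w_i^o\|^2\le C\mu_s+Cnve^{-h}\le ChRe^{-h}=\frac{Ch}{\lambda^2}V\le V.\qquad ∎$$

### E. Tracking performance

Fix a large time $i$. Let $t_n$ be the multiple of $T$ with $T<i-t_n\le2T$, and put $t_r=t_n-(n-r)T$ for $0\le r\le n$. Let $A_j$ be the event that no alarm occurs at times $t_0+1,\dots,j$, and define

$$m_j=\mathbb E[Y_j\mathbf 1_{A_{j-1}}],\qquad j>t_0.$$

The slow iterate is used at time $i$ only on $A_{i-1}$. Hence, by (8),

$$\mathbb E\|w_i-w_i^o\|^2\le m_i+CR, \tag{11}$$

and it remains to bound $m_i$. With $y_j=w_{j-1}^s-w_j^s$, we have

$$\theta_{j+1}=\theta_j-y_j-q_{j+1},\qquad\|y_j\mathbf 1_{A_{j-1}}\|_2\le C\mu_s\sqrt{1+m_j}. \tag{12}$$

*Upper bound in (a).* Here

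$$G\sim R\big(2(p+1)\lambda\big)^{p/(p+1)}\to0,\qquad\frac{2h}{T}\sim\frac{G}{p+1}.$$

Let $\omega$ be any $\mathcal F_j$-measurable weight with $0\le\omega\le\mathbf 1_{A_{j-1}}$. Expand the square in (12). The cross term with $q_{j+1}$ vanishes when $p=1$ and is bounded by Cauchy–Schwarz when $p=2$. This yields

$$\mathbb E\,\omega(Y_{j+1}-Y_j)\le D_j:=\xi^2+2(p-1)\xi\sqrt{m_j}+C\mu_s(1+m_j). \tag{13}$$

In particular, $m_{j+1}\le m_j+D_j$.

Consider the test launched at $t=t_r$, and a time $k\le i$ with $T<k-t\le2T$. We first show that little error can accumulate while this test stays silent. Put $H_j=h+2-S_j$ and $\bar H=h+2+\log T=o(T)$. On $A_{j-1}$, we have $0\le H_j\le\bar H$ and $H_j\le H_{j-1}-\ell_j$. Define the nonnegative quantity

$$U_j=\mathbb E\big[\mathbf 1_{A_{j-1}}(1+LY_j)H_{j-1}\big].$$

Apply (13) with $\omega=\mathbf 1_{A_j}H_j/\bar H$, and then use Lemma 2(ii) and (8):

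$$\begin{aligned}U_{j+1}&\le\mathbb E\big[\mathbf 1_{A_{j-1}}(1+LY_j)(H_{j-1}-\ell_j)\big]+L\bar HD_j\\&\le U_j-\tfrac12(1-\epsilon)^2m_j+CR+L\bar HD_j.\end{aligned}$$

By Young's inequality and $\bar H\mu_s\le T^{-2}$,

$$L\bar HD_j\le\tfrac\epsilon2m_j+C\bar H^p\xi^2+CT^{-2}=\tfrac\epsilon2m_j+o(h/T).$$

Also $R=o(h/T)$ and $U_{t+1}\le(h+2)(1+Lm_{t+1})$. Summing over $j$ gives

$$\sum_{j=t+1}^{k-1}m_j\le\frac{2+o(1)}{1-3\epsilon}\,h\,(1+Lm_{t+1}). \tag{14}$$

We next convert this sum into a bound at its endpoint. For $j=k-T+u$ with $0\le u<T$,

$$(u+1)m_{j+1}-um_j\le m_j+(u+1)D_j.$$

When $p=2$, use $2(u+1)\xi\sqrt{m_j}\le m_j+(u+1)^2\xi^2$. Summing over $u$ gives, for either $p$,

$$Tm_k\le(p+o(1))\sum_{j=k-T}^{k-1}m_j+(1+o(1))\frac{TG}{p+1}.$$

Substituting (14) and $2h\sim TG/(p+1)$, we obtain

$$m_k\le G'(1+Lm_{t+1}),\qquad G'=\frac{1+o(1)}{1-3\epsilon}\,G.$$

Apply this with $k=t_{r+1}+1$ for $r=0,\dots,n-1$, and finally with $r=n$ and $k=i$. By (8),

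$$m_i\le\frac{G'}{1-LG'}+C(LG')^{n+1}\mu_s^{-2}.$$

The last term is $o(G)$, because $\mu_s^{-2}\le Ce^{2h}h^6G^{-6}$, while $LG'\to0$ and $n\ge h$. Lemma 3, relation (11), and $\epsilon\to0$ now prove (a).

*Upper bound in (b).* Here $G\to\infty$, $T\le h$, and $\tau/\epsilon=o(\sqrt G)$. Fix $k\le i$ with $k-T>t_0$. Let $O$ be the event that $\|\theta_j\|\ge\tau/\epsilon$ for every $j\in[k-T,k-1]$.

Some test runs throughout this interval. On $A_{k-1}$, the scores over the interval therefore sum to less than $h+\log T$. On $O$, their conditional means sum to at least $(1-o(1))h/(1-\epsilon)$, by Lemma 2(iii). The centered scores are martingale differences with conditional variance at most $\alpha^2$, and $T\alpha\le Ch$. Chebyshev's inequality gives

$$\mathbb P(O\cap A_{k-1}\mid\mathcal G_{k-T})\le\frac{CT\alpha^2}{h^2}\le\frac CT. \tag{15}$$

Outside $O$, let $\kappa$ be the first time in the interval with $\|\theta_\kappa\|<\tau/\epsilon$. On $O$, let $\kappa=k-T$. By (12),

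$$\theta_k=\theta_\kappa-\sum_{j=\kappa}^{k-1}y_j-(w_k^o-w_\kappa^o).$$

We bound the three terms on $A_{k-1}$.

First, (15) gives

$$\|\theta_\kappa\mathbf 1_{A_{k-1}}\|_2\le\tau/\epsilon+\sqrt{Cm_{k-T}/T}.$$

Second, (12) gives $\sqrt{m_{j+1}}\le\sqrt{m_j}+C\mu_s\sqrt{1+m_j}+\xi$. Hence $\sqrt{1+m_j}\le2(1+\sqrt{m_{k-T}}+\xi T)$ throughout the interval. Since $\mu_sT^2\to0$, the sum of the $y_j$ contributes $o(1)(1+\sqrt{m_{k-T}})$.

Third, $\|w_k^o-w_\kappa^o\|_2\le\sqrt G$. For $p=2$, this is the triangle inequality. For $p=1$, let $\kappa'$ equal $\kappa$ outside $O$ and $k$ on $O$. This is a stopping time for $(\mathcal G_j)$, and

$$\|w_k^o-w_\kappa^o\|^2\le\|w_{\kappa'}^o-w_{k-T}^o\|^2+\|w_k^o-w_{\kappa'}^o\|^2.$$

By orthogonality of martingale increments, the right-hand side has expectation at most $\xi^2T$.

Together, these bounds show that

$$\sqrt{m_k}\le(1+o(1))\sqrt G+o(1)\sqrt{m_{k-T}}.$$

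Iterate $n$ times from $k=i$. By (8), the remainder is at most $C\,(o(1))^ne^hh^3$, which tends to zero. Thus $m_i\le(1+o(1))G$. Lemma 3, relation (11), and $\epsilon\to0$ prove (b).

*Proof of (c).* The lower bound is (6). For the upper bound, suppose that $F_p\to\infty$ along a sequence with bounded $z$. Keep $\xi$ fixed at each point of the sequence, and increase $\lambda$ until $z$ equals $\sqrt{F_p}$. This cannot decrease the frontier. Yet by (b), the new frontier is eventually at most $\sqrt{F_p}$, a contradiction. This completes the proof of Theorem 1. ∎

## III. Application to Learning Algorithms

### A. Mean-Square Contractive Mappings

We first confirm that the improvement in Theorem 1 cannot be obtained by applying (3) to a better mapping.

**Proposition 1 (Limits of contraction).** *In the Gaussian model of Section II-B, suppose that for some $w$ and every $w^o$,*

$$\mathbb E\|\mathcal T(w;x)-w^o\|^2\le\Gamma\|w-w^o\|^2+\Delta,\qquad0<\Gamma<1.$$

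*If $\Delta/(1-\Gamma)\le V$, then the drift term in (3) is at least $Re^{p\lambda}/4$.*

*Proof.* Draw $w^o$ along $e$ from a Gaussian distribution centered at $w$, with variance $P=\Gamma^{-1/2}-1$. The Bayes error is $P/(1+P)$, so

$$\Delta\ge\frac P{1+P}-\Gamma P=(1-\sqrt\Gamma)^2.$$

Hence $1-\sqrt\Gamma\le2V$ and $1-\Gamma\le4V$. The drift term is therefore at least $\xi^2/(4V^p)=Re^{p\lambda}/4$. ∎

### B. Least-Mean-Square (LMS) Estimation

Theorem 1 takes the worst case over a class of risks. Its slow-drift laws also hold for individual linear models. We return to the original units and consider

$$d(i)=u_i^{\mathsf T}w_i^o+v(i). \tag{16}$$

The regressors $u_i$ have a fixed, known law with finite fourth moment and $R_u=\mathbb Eu_iu_i^{\mathsf T}>0$. The noise $v(i)$ is $\mathcal N(0,\sigma_v^2)$. The two are independent of each other and of $\mathcal G_i$.

**Corollary 1 (Frontier for adaptive filters).** *Define the frontier over learners that observe $\{u_i,d(i)\}$ in the fixed model (16). In the regime of Theorem 1(a), it is given by (4) with $\sigma^2/\nu^2$ replaced by $\sigma_v^2/\lambda_{\min}(R_u)$.*

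*Proof.* The upper bound in case (a) uses the gradients only through (7) and its counterpart at the fast iterate. Apply it to the vector field

$$R_u^{-1}u_i\big(u_i^{\mathsf T}w-d(i)\big),$$

whose mean is $w-w_i^o$. Its noise satisfies Assumption 2 with

$$\beta^2=\mathbb E\|R_u^{-1}u_iu_i^{\mathsf T}-I\|^2,\qquad\sigma_s^2=\sigma_v^2\operatorname{Tr}R_u^{-1},\qquad\sigma^2=\frac{\sigma_v^2}{\lambda_{\min}(R_u)},$$

and we have $\nu=\delta=1$.

For the lower bound, direct the ramp or the single jump along an eigenvector for $\lambda_{\min}(R_u)$. In normalized units, $\Lambda$ has conditional mean $\Sigma/2$ and conditional variance at most $\Sigma+C\Sigma\max_j\|a_j\|^2$, where $C$ now depends on the fourth moment of the regressors. This variance is $o(\lambda^2)$ for the ramp, and for jumps with $N\ge\sqrt T$. The remaining jumps contribute at most $\xi^2\sqrt T$ to $\mathbb E\|a_T\|^2$. Chebyshev's inequality and Lemma 1 again give (6). ∎

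For zero-mean drift, the small-step LMS bound in [1] has a drift term proportional to $\xi^2/V$. Corollary 1 shows that the optimal tracking error is instead asymptotic to

$$2\xi\sigma_v\sqrt{\frac{\log(R/V)}{\lambda_{\min}(R_u)}}.$$

### C. Decentralized Stochastic Optimization

Consider $K$ agents on a fixed connected graph. Their risks satisfy Assumption 2 and share the minimizer $w_i^o$. Their samples are independent across agents given $\mathcal G_i$. Neighbors may exchange arbitrary messages once per iteration.

**Corollary 2 (Frontier over a network).** *In the regime of Theorem 1(a), the frontier of each agent is given by (4) with $\sigma^2$ replaced by $\sigma^2/K$.*

*Proof.* Give each agent an independent copy of the Gaussian noise in Section II-B. The average of the $K$ samples is sufficient and has variance $\sigma^2/K$, so the lower bound holds even for a learner that sees all the data.

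For the upper bound, relay the samples through the network. Each agent runs the learner of Section II-C on the average loss, with a delay equal to the diameter $D$ of the graph. Averaging divides $\beta^2$, $\sigma_s^2$ and $\sigma^2$ by $K$. The delay leaves the steady-state MSD unchanged and adds at most $D\xi=o(\sqrt R)$ to the root-mean-square tracking error. ∎

The lower bound applies in particular to the diffusion strategies analyzed in [1]. The upper bound uses relaying, and we do not claim that diffusion attains it.

## References

[1] S. Vlaski, E. Rizk, and A. H. Sayed, "Tracking performance of online stochastic learners," arXiv:2004.01942, 2020.

[2] B. Widrow, J. M. McCool, M. G. Larimore, and C. R. Johnson, "Stationary and nonstationary learning characteristics of the LMS adaptive filter," *Proc. IEEE*, vol. 64, 1976.

[3] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," arXiv:2108.07356, 2021.

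[4] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

[5] S. Khodadadian, "Stochastic tracking of drifting affine fixed points," arXiv:2610.25699, 2026.

[6] J. Arenas-García, A. R. Figueiras-Vidal, and A. H. Sayed, "Mean-square performance of a convex combination of two adaptive filters," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[7] A. Mazzetto and E. Upfal, "An adaptive algorithm for learning with unknown distribution drift," arXiv:2305.02252, 2023.

[8] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

[9] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Ann. Statist.*, vol. 24, pp. 2524–2535, 1996.

[10] O. V. Lepski and V. G. Spokoiny, "Optimal pointwise adaptive methods in nonparametric estimation," *Ann. Statist.*, vol. 25, 1997.

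[11] J. Klemelä and A. B. Tsybakov, "Sharp adaptive estimation of linear functionals," *Ann. Statist.*, vol. 29, pp. 1567–1600, 2001.

[12] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, "Sub-Gaussian mean estimators," *Ann. Statist.*, vol. 44, 2016.

[13] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[14] G. Lorden and M. Pollak, "Nonanticipating estimation applied to sequential analysis and changepoint detection," *Ann. Statist.*, vol. 33, 2005.

[15] J. Shin, A. Ramdas, and A. Rinaldo, "E-detectors: A nonparametric framework for sequential change detection," arXiv:2203.03532, 2022.

[16] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 48, 2012.

[17] B. Delyon, "Exponential inequalities for sums of weakly dependent variables," *Electron. J. Probab.*, vol. 14, 2009.
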